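# Polynomial-Time Slepian–Wolf and Wyner–Ziv Coding with Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver holding a noisy copy $y$ of a signal $x$ needs only about $H(x|y)$ further nats to recover it, even though the sender never sees $y$. For one high-dimensional sample of an unstructured source, the codes known to approach this limit take exponential time. We show that an unconditional pre-trained diffusion model (DM) makes polynomial time possible. Our code works for every signal and every network, uses no feedback, and does not require the sender to know the noise level. Its length is essentially the part of the diffusion loss above the signal-to-noise ratio (SNR) of $y$. For an accurate model, this is the conditional entropy, up to an arbitrarily small fraction of the entropy. We also treat lossy coding and non-Gaussian side information, and prove that black-box access to an exact autoregressive model cannot give the same result.

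## 1 INTRODUCTION

Generative models yield compression algorithms. An autoregressive model does so through arithmetic coding, and a DM by transmitting a trajectory of its reverse process (Ho et al., 2020; Theis et al., 2022). In both cases, the code length is essentially the training loss.

Often the receiver already has a degraded version of the signal. Slepian and Wolf (1973) and Wyner and Ziv (1976) showed that such side information shortens the message even when the sender cannot observe it. Their decoders search exponentially many candidates. Efficient codes exist for memoryless and finite-state sources, but these structures do not describe a single image drawn from a learned distribution. Learned distributed compressors address that setting without rate guarantees (Whang et al., 2021; Özyılkan et al., 2024).

Our starting point is the denoiser of Fesl et al. (2025). They identify a noisy observation with the state of a pre-trained DM at the matching SNR, omit all steps of lower SNR, and use the network's conditional means from there on. This suggests that the omitted steps should also cost no bits. However, the sender does not know the state at which the receiver enters the chain, so the two cannot run the truncated process together. This leaves the following problem: *Can a pre-trained generative model compress a single sample to its conditional entropy in polynomial time, when only the decoder has the side information?*

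**Theorem 1.1 (Main result, informal).** *Let $x$ have any distribution on $N$-pixel signals of fixed bit depth, and let a DM have excess loss $\mathcal E$. For every $\varepsilon\in(0,1/2]$, the encoder can produce one bit stream with the following property. For any $\sigma\ge1/\mathrm{poly}(N)$, a decoder holding $y=x+\sigma n$, with $n$ standard Gaussian, recovers $x$ with high probability from a prefix of expected length at most*
$$H(x|y)+3\varepsilon H(x)+2\mathcal E+O(\varepsilon^{-1}\log(N/\varepsilon)).$$
*Both parties use $(N/\varepsilon)^{O(1/\varepsilon^2)}$ operations and network calls.*

We make four contributions.

1) We construct a one-way code whose length is controlled by the truncated diffusion loss of the individual signal. No accuracy or smoothness of the network is assumed.

2) We show how the sender can allocate bits without knowing where along the trajectory the receiver is uncertain. It simulates one receiver, and the real receiver matches that simulation by adding noise.

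3) We derive near-optimal lossless and lossy rates, and a guarantee for arbitrary side information that is close to $x$.

4) We prove that exact sampling, likelihood and next-symbol oracles do not suffice for this task.

## 2 RELATED WORK

**Coding with Side Information.** Syndrome codes and polar codes are efficient for memoryless sources (Pradhan and Ramchandran, 2003; Korada and Urbanke, 2010), and polarization extends to mixing processes (Şaşoğlu and Tal, 2019). Bauwens and Zimand (2023) compress arbitrary strings in polynomial time, but their decompression is inefficient. Streams that serve side information of unknown quality go back to Shulman and Feder (2002).

The closest results are the Poisson matching lemma (Li and Anantharam, 2021) and its importance-sampling version for learned compression (Phan et al., 2024). They apply to a single sample of any source, but use a number of candidates exponential in the mutual information between the source and its description. We borrow their matching principle and make this number polynomial. To our knowledge, no polynomial-time guarantee of this generality was known.

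**Compression with DMs.** Ho et al. (2020) and Theis et al. (2022) code a reverse trajectory without side information. We select trajectories by the Poisson functional representation (Li and El Gamal, 2018). Cutting a process into pieces of small divergence is an idea of Barak et al. (2010), also used by Flamich et al. (2020). Braverman and Rao (2011) identify a selected candidate by hashing, with interaction determining how many hash bits are needed. Our dithering argument replaces that interaction.

**Conditioning a DM.** Conditioning on general measurements is cryptographically hard (Gupta et al., 2024). Isotropic Gaussian observations are an exception, exploited for denoising by Carlini et al. (2023) and Fesl et al. (2025), and for posterior sampling by Xun et al. (2025). From Fesl et al. we take the SNR-matched truncation and its use as a conditional mean estimator. We do not rely on their Lipschitz lemma or error bounds.

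## 3 PRELIMINARIES

**Problem Formulation.** The encoder sees $x\in[-1,1]^N$ and emits a bit stream. The decoder knows $\sigma$ and sees
$$y=x+\sigma n,\qquad n\sim\mathcal N(0,\mathbf I).$$
It reads the stream from the left and decides when to stop. Both parties have the network and shared randomness independent of $(x,y)$. Lengths are in nats, and running time counts real arithmetic operations and network calls.

**Diffusion Models.** An observation at SNR $\gamma$ is written $\gamma x+\sqrt\gamma\,\xi$, with $\xi$ standard Gaussian. In this scaling, observations with independent noise at SNRs $\gamma$ and $s$ add up to an observation at SNR $\gamma+s$, and the sum is sufficient for $x$.

A *network* is any measurable estimator $f(z,\gamma)\in[-1,1]^N$. Its error on $x$ is
$$e_x(\gamma)=\mathbb E\|x-f(\gamma x+\sqrt\gamma\,\xi,\gamma)\|^2.$$
Fix $h=1/(4N)$, an integer $T\ge1$, and $\Gamma=Th$. We consider paths
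$$z_0=0,\qquad z_{t+1}\sim\mathcal N(z_t+hd_t,\,h\mathbf I),\qquad 0\le t<T,$$
under three laws:

| Law | Drift $d_t$ | Meaning |
|---|---|---|
| $P$ | $x$ | $z_t$ observes $x$ at SNR $th$ |
| $Q$ | $f(z_t,th)$ | the DM's reverse process |
| $Q^{v,s}$ | $f(z_t+v,th+s)$ | the reverse process entered at state $v$ and SNR $s$ |

The transitions of $Q$ are those of Ho et al. (2020) in the coordinates $\gamma=\bar\alpha_t/(1-\bar\alpha_t)$ and $z=\sqrt{\bar\alpha_t}\,x_t/(1-\bar\alpha_t)$. The diffusion loss between SNRs $s$ and $s+\Gamma$ is
$$\mathcal L_x(s)=\frac h2\sum_{t=0}^{T-1}e_x(s+th).$$
By the chain rule and the additivity of SNRs,
$$\mathbb E_{v\sim\mathcal N(sx,s\mathbf I)}\,\mathrm{KL}(P\,\|\,Q^{v,s})=\mathcal L_x(s).\tag{1}$$

For the transitions from time $a$ to time $\tau$, let $A_{a:\tau}$ be the likelihood ratio of $P$ to $Q$. Let $B_{a:\tau}(v,s)$ be that of $Q^{v,s}$ to $Q$. Both are explicit products of Gaussian density ratios, and $B_{a:\tau}(0,0)=1$.

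For random $x$, write $I(\gamma)$ for the mutual information and $\mathrm{mmse}(\gamma)$ for the minimum mean square error at SNR $\gamma$. We use $I'=\mathrm{mmse}/2$ (Guo et al., 2005). The function $\mathrm{mmse}$ is nonincreasing and at most $\min\{N,N/\gamma\}$.

## 4 CODING WITH SIDE INFORMATION

### 4.1 The DM-based Code

Fix $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$, and a set of SNR *levels* $\{0,h,\dots,Sh\}$. Put
$$\Pi=\frac{8T(S+1)}{\varepsilon\delta}.$$
Let $b$ be the least multiple of $\log2$ that is at least $8\varepsilon^{-1}\log\Pi$, and set
$$\Lambda=16b/\varepsilon,\qquad q=\lceil e^{4\Lambda}\rceil,\qquad R=1+\lceil3\Lambda/b\rceil,\qquad M=\lceil\Pi^{5/\varepsilon}\rceil.$$

For each starting time $a<T$, the shared randomness contains the arrivals $U_{a,1}<U_{a,2}<\cdots$ of a unit-rate Poisson process. Each arrival carries Gaussian noise for running $Q$ from time $a$, which defines a *candidate* path. It also carries $R$ uniform *labels* of $b$ nats each. All these ingredients are independent, and only the first $q$ arrivals are used.

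**Algorithm 1 (Encoder).**

1. Start with $a=0$ and $z_0=0$. While $a<T$:
   - Run candidates $i=1,\dots,q$ from $z_a$. Stop candidate $i$ at the first time $\tau_i$ with $A_{a:\tau_i}\ge e^\Lambda$, or at $T$.
   - Select the candidate minimizing $U_{a,i}/A_{a:\tau_i}$. Append it to $z$ and set $a=\tau_i$.

   This produces *segments* $j=1,\dots,J$. Denote their endpoints by $a_j,\tau_j$, their arrivals by $U_j$, and their ratios by $A_j$ and $B_j(v,s)$.
2. Simulate a receiver by drawing $\tilde n\sim\mathcal N(0,\mathbf I)$. For each level $s$, let $r_j(s)$ be the least integer $r\ge1$ such that
$$U_j\le e^{(r-1)b}B_j(sx+\sqrt s\,\tilde n,s).\tag{2}$$
3. The $r$th *packet* of segment $j$ consists of $(a_j,\tau_j)$ and the $r$th label of the selected candidate. For $s=Sh,\dots,h,0$, emit packets until each segment $j$ has $\min\{R,\min_{s'\le s}r_j(s')\}$ of them. Let $\ell(s)$ be the stream length at that point.

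**Algorithm 2 (Decoder).**

1. Let $\hat s$ be the largest level not exceeding $(1-\varepsilon)/\sigma^2$. Draw independent standard Gaussians $w_1,\dots,w_M$. For each level $s\le\hat s$, form
$$v_{s,m}=sy+\sqrt{s-s^2\sigma^2}\,w_m.$$
2. After each packet, try to rebuild the path from $a=0$. Suppose $r\ge1$ packets with endpoints $(a,\tau)$ have arrived. Run the $q$ candidates from $z_a$, and take the first whose first $r$ labels match the packets and for which
$$U_{a,i}\le e^{(r-1)b}\max_{s\le\hat s,\ m\le M}B_{a:\tau}(v_{s,m},s).\tag{3}$$
   Append it and continue from $\tau$. If there is no such packet or candidate, read another packet.
3. On reaching time $T$, output $z_T$.

The candidates come from the unconditional process, so both parties can generate them. The truncated process is used only to score them.

### 4.2 A Dithering Lemma

The decoder cannot proceed past a segment with too few packets. The number it needs depends on $n$, and need not concentrate for an arbitrary network. The next lemma shows that a slightly better SNR lets it match the simulated receiver anyway.

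**Lemma 4.1.** *Let $g:\mathbb R^N\to\mathbb R$ be measurable, and let $n,\tilde n,w_1,\dots,w_M$ be independent standard Gaussians. For $0\le\rho\le1-\varepsilon/2$ and $p\in(0,1)$,*
$$\Pr\Big[\max_{m\le M}g\big(\rho n+\sqrt{1-\rho^2}\,w_m\big)<g(\tilde n)\Big]\le2p+\exp(-Mp^{4/\varepsilon}).$$

*Proof sketch:* The set where $g\ge g(\tilde n)$ rarely has measure below $p$. By reverse hypercontractivity, added noise reaches such a set from most starting points with probability at least $p^{4/\varepsilon}$. Appendix A gives the details.

### 4.3 Analysis under Gaussian Side Information

**Theorem 4.2 (Main Result).** *For every network, every $x\in[-1,1]^N$ and every $\sigma>0$, both algorithms run in time $N\Pi^{O(1/\varepsilon^2)}$. There is a random vector $z\sim\mathcal N(\Gamma x,\Gamma\mathbf I)$, independent of $n$, such that with probability at least $1-\delta$ the decoder outputs $z$ after reading at most $\ell(\hat s)$ nats. Moreover,*
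$$\mathbb E\,\ell(\hat s)\le(1+\varepsilon)\mathcal L_x(\hat s)+\varepsilon\mathcal L_x(0)+9b.\tag{4}$$

*Proof sketch:* Segment $j$ costs about $\log(A_j/B_j)$ nats. These costs sum to a log-likelihood ratio whose mean is (1). There are about $\mathcal L_x(0)/\Lambda$ segments, each with overhead $O(b)$. Lemma 4.1 shows that the selected candidate passes (3), and the labels exclude the others. Appendix B contains the proof.

For random $x$, define the network's excess loss as
$$\mathcal E=\frac h2\sum_{t=0}^{S+T-1}\big(\mathbb E\,e_x(th)-\mathrm{mmse}(th)\big).$$

**Corollary 4.3.** *Let $x$ have any distribution on $[-1,1]^N$, and suppose $s_*=\sigma^{-2}\le Sh$. Then*
$$\mathbb E\,\ell(\hat s)\le I(x;z|y)+3\varepsilon I(s_*+\Gamma)+2\mathcal E+10b.\tag{5}$$

*(a) Lossless coding. Suppose the coordinates of $x$ lie on a grid of spacing $\Delta$, and $\Gamma\ge8\Delta^{-2}\log(2N/\delta)$. Dividing the decoder's output by $\Gamma$ and rounding recovers $x$ with probability at least $1-2\delta$, and*
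$$\mathbb E\,\ell(\hat s)\le H(x|y)+3\varepsilon H(x)+2\mathcal E+10b.$$

*(b) Lossy coding. Applying $f(\,\cdot+s_*y,\Gamma+s_*)$ to the decoder's output gives mean square error at most $\mathbb E\,e_x(\Gamma+s_*)+4N\delta$. Conversely, suppose a code has error at most $\theta\,\mathrm{mmse}(\Gamma+s_*)$, where $\theta\le1$. Even if its encoder sees $y$, its expected length is at least*
$$I(x;z|y)-\min\{\theta I(x;z|y),\ \tfrac N2\log2\}.$$

*Proof sketch:* Sum the mean square errors using $I'=\mathrm{mmse}/2$, as carried out in Appendix C.

**Discussion:** By Fano's inequality, a lossless code on an alphabet $\mathcal X$ with error probability $2\delta$ needs at least $H(x|y)-\log2-2\delta\log|\mathcal X|$ nats. Since $\delta$ may be any inverse polynomial, the leading term in (a) is optimal. One stream attains it at every noise level in the chosen range. Taking $T=O(N\Delta^{-2}\log(N/\delta))$ gives Theorem 1.1.

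In (b), the half bit per coordinate is the bound of Zamir (1996). The multiplicative bound remains informative when the data have low intrinsic dimension.

### 4.4 Analysis under Arbitrary Side Information

Now let $y$ be any approximation of $x$, such as a previously compressed copy. Neither party needs to know how it was produced or how close it is.

**Theorem 4.4.** *There is a variant of the code, with the same running time, such that for every fixed $x\in[-1,1]^N$ and $y\in\mathbb R^N$ the decoder outputs $z$ with probability at least $1-\delta$ from a prefix of expected length at most*
$$(1+\varepsilon)^2\min_{0\le k\le T}\frac h2\Big[k\|x-y\|^2+\sum_{t=k}^{T-1}e_x(th)\Big]+\varepsilon\mathcal L_x(0)+6\Lambda.\tag{6}$$
*In particular, let $x$ and $\Gamma$ be as in Corollary 4.3(a). Let $y$ be any side information with $\mathbb E\|x-y\|^2\le\theta\,\mathrm{mmse}(\gamma)$, where $\gamma=kh\le\Gamma$ and $\theta\le1$. Then the expected length is at most*
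$$H(x)-(1-\theta)I(\gamma)+4\varepsilon H(x)+3\mathcal E+7\Lambda.\tag{7}$$

*Proof sketch:* The decoder predicts with $y$ at low SNR and with the network at high SNR. Appendix D gives the changes.

**Discussion:** The conditional mean at SNR $\gamma$ has error $\mathrm{mmse}(\gamma)$. Used as side information, it saves at most $I(\gamma)$ nats, by data processing. Our code saves about half that amount from *any* side information with half that error.

### 4.5 Likelihood Models Do Not Suffice

A *likelihood oracle* for a distribution $\mu$ on $\{\pm1\}^N$ provides samples, exact probabilities, and exact next-coordinate conditional probabilities. Without side information, this suffices for efficient optimal compression.

**Proposition 4.5.** *For each $\sigma>0$ there is $c>0$ with the following property as $N\to\infty$. Suppose a decoder accesses the source distribution only through at most $e^{cN}$ likelihood-oracle calls. Then there is a source with $H(x|y)\le1$ on which, for every encoder, the probability of recovering $x$ from at most $cN$ nats is $o(1)$.*

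*Proof sketch:* Append a random function of a random prefix to that prefix. The noisy suffix determines the prefix, but the decoder cannot use it without guessing the prefix. Appendix E makes this precise.

With the exact denoiser of the same source, Corollary 4.3 needs at most $3\varepsilon N+O_{\varepsilon,\sigma}(\log N)$ nats.

## 5 CONCLUSION

The reverse steps that a noisy observation makes unnecessary for denoising can also be removed from the cost of compression, even when the sender never sees that observation. This gives polynomial-time coding near the conditional entropy for a single sample of any source with an accurate DM.

**Limitations.** The exponent $O(1/\varepsilon^2)$ has a large constant, so the code is not practical as stated. The redundancy is proportional to the unconditional information. In the lossy case we attain the rate of the Gaussian test channel, which can exceed the Wyner–Ziv function by the amount bounded in Corollary 4.3(b). Both parties must evaluate the network identically.

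## A Proof of Lemma 4.1

Let $\nu$ be the standard Gaussian measure, and define
$$K_\rho\varphi(n)=\mathbb E_w\,\varphi(\rho n+\sqrt{1-\rho^2}\,w).$$
The reverse hypercontractive inequality (Borell, 1982) states that $\|K_\rho\varphi\|_{L^\beta(\nu)}\ge\|\varphi\|_{L^\alpha(\nu)}$ whenever $\varphi\ge0$, $\beta<\alpha<1$ and $\rho^2\le(1-\alpha)/(1-\beta)$.

Let $G=\{u:g(u)\ge g(\tilde n)\}$. Its measure is the upper-tail probability of $g$ at a draw from the same law. Hence $\Pr[\nu(G)<p]\le p$.

Fix $\tilde n$ with $\nu(G)\ge p$. For $\rho>0$, take $\alpha=1-\rho$ and $\beta=-(1-\rho)/\rho$. Raising the inequality to the negative power $\beta$ gives
$$\mathbb E(K_\rho1_G)^\beta\le\nu(G)^{-1/\rho}\le p^{-1/\rho}.$$
Since $4(1-\rho)/\varepsilon\ge2$, Markov's inequality yields
$$\Pr[K_\rho1_G(n)<p^{4/\varepsilon}]\le p^{4(1-\rho)/(\varepsilon\rho)}p^{-1/\rho}\le p^{1/\rho}\le p.$$
For $\rho=0$ this probability is zero. For each $n$ with $K_\rho1_G(n)\ge p^{4/\varepsilon}$, the $M$ independent trials all miss $G$ with probability at most $\exp(-Mp^{4/\varepsilon})$. Adding the three bounds proves the lemma. ∎

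## B Proof of Theorem 4.2

The running time follows from $q=\Pi^{O(1/\varepsilon^2)}$ and $M\le2\Pi^{5/\varepsilon}$. We also have $\Pi\ge16T$, $b\ge40$ and $R\le50/\varepsilon$.

A packet's endpoints take at most $2\log(2T+2)\le\varepsilon b$ nats, so a packet has length at most $(1+\varepsilon)b$. Each segment therefore contributes at most $(1+\varepsilon)Rb\le5\Lambda$ nats, and the whole stream has at most $5T\Lambda$.

**Step 1: an ideal encoder.** Consider the encoder that minimizes over all arrivals. Condition on the Poisson processes with starting times before $a$. They determine whether a segment starts at $a$ and, if so, its state $z_a$.

By optional stopping, the stopped ratio $A$ has mean one under $Q$. By the Poisson mapping theorem, dividing each arrival by the stopped ratio of its candidate gives a unit-rate Poisson process with marks distributed as $A\,dQ$. Thus $W_j=U_j/A_j$ is conditionally exponential with mean one, and the selected segment follows $P$ up to its stopping time.

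By the strong Markov property, the concatenated path has law $P$, and its segment boundaries are stopping times. Set $z=z_T$. The path is independent of $n$, $\tilde n$ and the $w_m$.

**Step 2: the first $q$ arrivals suffice.** Under $P$, the one-step ratio $A_{t:t+1}$ has conditional mean $\exp(h\|x-f(z_t,th)\|^2)\le e$. By Markov's inequality and a union bound, the following hold except with probability $(e+2)Te^{-\Lambda}\le5Te^{-\Lambda}$:

- every one-step ratio on the selected path is at most $e^\Lambda$;
- every $W_j$ is at most $e^\Lambda$;
- each Poisson process has at most $q$ arrivals in $[0,e^{3\Lambda}]$.

On this event, $A_j\le e^{2\Lambda}$ and $U_j\le e^{3\Lambda}$. So each selected index is at most $q$, and the real and ideal encoders agree. Also $r_j(0)\le R$, so the cap $R$ has no effect. Steps 3–5 concern the ideal encoder.

**Step 3: the selected candidates pass.** Condition on the shared randomness, and fix a segment $j$ and a level $s\le\hat s$. With $\rho=\sigma\sqrt s\le1-\varepsilon/2$,
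$$v_{s,m}=sx+\sqrt s\,\big(\rho n+\sqrt{1-\rho^2}\,w_m\big).$$
Apply Lemma 4.1 with $g(u)=B_j(sx+\sqrt s\,u,s)$ and $p=1/\Pi$. Its bound is at most $3/\Pi$. Hence, except with probability $3T(S+1)/\Pi\le\delta/4$,
$$\max_mB_j(v_{s,m},s)\ge B_j(sx+\sqrt s\,\tilde n,s)\qquad\text{for all }j\text{ and }s\le\hat s.$$
On the event of Step 2, the first $\ell(\hat s)$ nats contain at least $r_j(s)$ packets of segment $j$, for some $s\le\hat s$. By (2), its selected candidate then satisfies (3).

**Step 4: no other candidate passes.** Condition on the decoder's variables and the processes before $a$, and suppose a segment starts at $a$. Fix deterministic $\tau\in(a,T]$, $r\le R$, $s$ and $m$. Since $\mathbb E_QB_{a:\tau}(v_{s,m},s)=1$, the expected number of arrivals satisfying
$$U_{a,i}\le e^{(r-1)b}B_{a:\tau}(v_{s,m},s)$$
is $e^{(r-1)b}$.

Neither this condition nor the encoder's selection involves the labels. Each unselected candidate therefore matches the first $r$ selected labels with probability $e^{-rb}$, and the expected number of false matches is at most $e^{-b}$. Summing over $a,\tau,r,s,m$ bounds the probability of any false match by
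$$T^2R(S+1)Me^{-b}\le\frac{100}{\varepsilon}T^2(S+1)\Pi^{-6}\le\delta/4.$$

Outside the three exceptional events, induction over segments shows that the decoder never appends a wrong segment, and that it reaches $T$ within $\ell(\hat s)$ nats. The total failure probability is at most $\delta/2+5Te^{-\Lambda}\le\delta$.

**Step 5: expected length.** Fix a level $s$, and write $B_j=B_j(sx+\sqrt s\,\tilde n,s)$. By (1),
$$\mathbb E\sum_j\log(A_j/B_j)=\mathcal L_x(s).$$
Given $\tilde n$ and the path up to the start of a segment, optional stopping under $P$ shows that $B_j/A_j$ has mean one. Since $\log^+u\le\log u+1/u$,
$$\mathbb E\sum_j\log^+(A_j/B_j)\le\mathcal L_x(s)+\mathbb EJ.\tag{8}$$
Every segment but the last has $\log A_j\ge\Lambda$. Taking $s=0$ in (8) gives $\Lambda(\mathbb EJ-1)\le\mathcal L_x(0)+\mathbb EJ$, and so
$$\mathbb EJ\le2+2\mathcal L_x(0)/\Lambda.\tag{9}$$

From (2),
$$b\,r_j(s)\le2b+\log^+W_j+\log^+(A_j/B_j).\tag{10}$$
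Moreover, $\mathbb E\sum_j\log^+W_j\le\mathbb EJ$. The ideal encoder thus satisfies
$$\mathbb E\,\ell(s)\le(1+\varepsilon)\big[\mathcal L_x(s)+(2b+2)\mathbb EJ\big]\le(1+\varepsilon)\mathcal L_x(s)+\tfrac\varepsilon2\mathcal L_x(0)+8b.$$
Passing to the real encoder adds at most $5T\Lambda\cdot5Te^{-\Lambda}\le1$. This proves (4). ∎

## C Proof of Corollary 4.3

Because $\mathrm{mmse}$ is nonincreasing and $hN/2=1/8$, comparing the sum with an integral gives
$$\frac h2\sum_{t=k}^{k'-1}\mathbb E\,e_x(th)\le I(k'h)-I(kh)+\tfrac18+\mathcal E,\qquad 0\le k\le k'\le S+T.\tag{11}$$
We have $\hat s\ge(1-\varepsilon)s_*-h$. Concavity of $I$ and $I'\le N/2$ then imply $I(\hat s)\ge(1-\varepsilon)I(s_*)-1/8$. By sufficiency, $I(x;z|y)=I(s_*+\Gamma)-I(s_*)$. Therefore
$$\mathbb E\mathcal L_x(\hat s)\le I(x;z|y)+\varepsilon I(s_*)+\tfrac14+\mathcal E,\qquad \mathbb E\mathcal L_x(0)\le I(\Gamma)+\tfrac18+\mathcal E.$$
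Substitution into (4), with $\varepsilon\le1/2$, gives (5).

For (a), rounding $z/\Gamma$ fails with probability at most $2Ne^{-\Gamma\Delta^2/8}\le\delta$. Also $I(x;z|y)\le H(x|y)$ and $I(s_*+\Gamma)\le H(x)$.

For (b), $z+s_*y$ is an observation at SNR $\Gamma+s_*$. On a decoding failure, any estimate in the cube has squared error at most $4N$.

For the converse, let a code produce $\hat x$ with mean square error $D$. Given $y$ and the decoder's randomness, including the shared part, the strings it may read form a prefix-free set. Their expected length is therefore at least $I(x;\hat x|y)$. Draw $z$ with fresh noise. The chain rule and the capacity bound for the Gaussian channel with input $x-\hat x$ give
$$I(x;z|y)\le I(x;\hat x|y)+I(x;z|\hat x,y)\le I(x;\hat x|y)+\frac N2\log\Big(1+\frac{\Gamma D}N\Big).$$
Suppose $D\le\theta\,\mathrm{mmse}(s_*+\Gamma)$. Then $\Gamma D\le N$, so the last term is at most $\frac N2\log2$. It is also at most
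$$\frac{\Gamma D}2\le\frac\theta2\int_{s_*}^{s_*+\Gamma}\mathrm{mmse}(\gamma)\,d\gamma=\theta I(x;z|y).\qquad∎$$

## D Proof of Theorem 4.4

Keep the encoder's path selection and packets. For $d\ge0$, define
$$r_j[d]=\min\Big\{R,\ r_j(0),\ 2+\Big\lceil\frac{\log^+W_j+(1+\varepsilon)(\tau_j-a_j)hd/2}{b}\Big\rceil\Big\}.$$
These counts are nondecreasing in $d$. Emit packets in the order in which they are required as $d$ increases.

Let $C_{a:\tau}$ be the likelihood ratio to $Q$ of the path law with constant drift $y$. The decoder replaces the maximum in (3) by $\max\{1,C_{a:\tau}\}$. Steps 1, 2 and 4 of Appendix B still apply, now with two weights of $Q$-mean one in place of the $(S+1)M$ weights.

**Correctness.** Put $d=\|x-y\|^2$. For fixed $a<\tau$, the variable $G=\log(A_{a:\tau}/C_{a:\tau})$ has law $\mathcal N(V/2,V)$ under $P$, where $V=(\tau-a)hd$. Since $\mathbb Ee^{\varepsilon G}=e^{\varepsilon(1+\varepsilon)V/2}$,
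$$\Pr[G>(1+\varepsilon)V/2+b]\le e^{-\varepsilon b}.$$
No interval violates this bound, except with probability $T^2\Pi^{-8}\le\delta/4$. On that event and the event of Step 2, each selected candidate passes with $r_j[d]$ packets. It passes through the weight $1$ if $r_j[d]=r_j(0)$, and through $C_{a_j:\tau_j}$ otherwise.

**Length.** Fix $k$ and divide the segments into three groups.

- A segment with $\tau_j\le k$ has $b\,r_j[d]\le3b+\log^+W_j+(1+\varepsilon)(\tau_j-a_j)hd/2$.
- At most one segment has $a_j<k<\tau_j$, and it costs at most $5\Lambda$.
- For segments with $a_j\ge k$, use (10) with $s=0$.

The first boundary at or after $k$ is a stopping time, and each one-step log-ratio has nonnegative conditional mean. The argument for (8) therefore gives
$$\mathbb E\sum_{j:a_j\ge k}\log^+A_j\le\frac h2\sum_{t=k}^{T-1}e_x(th)+\mathbb EJ.$$
The expected length for the real encoder is consequently at most
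$$(1+\varepsilon)^2\frac h2\Big[kd+\sum_{t=k}^{T-1}e_x(th)\Big]+(1+\varepsilon)(3b+2)\mathbb EJ+5\Lambda+1.$$
Together with (9), this proves (6).

For (7), take $kh=\gamma$. Monotonicity of $\mathrm{mmse}$ gives $\frac\gamma2\mathbb E\|x-y\|^2\le\theta I(\gamma)$. By (11) and $I(\Gamma)\le H(x)$, the minimized expression in (6) has mean at most $H(x)-(1-\theta)I(\gamma)+1/8+\mathcal E$. Likewise, $\mathbb E\mathcal L_x(0)\le H(x)+1/8+\mathcal E$. Collecting terms proves (7). ∎

## E Proof of Proposition 4.5

Let $k=\lfloor\kappa N\rfloor$, and let $F:\{\pm1\}^k\to\{\pm1\}^{N-k}$ be a uniformly random function. The source $\mu_F$ is the law of $x=(u,F(u))$ for uniform $u$.

**The conditional entropy is small.** A word at Hamming distance $d$ from $x$ is at least as close to $y$ as $x$ is with probability at most $e^{-d/(2\sigma^2)}$. Averaged over $F$, nearest-neighbor decoding therefore errs with probability at most
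$$2^k\Big(\frac{1+e^{-1/(2\sigma^2)}}2\Big)^{N-k}.$$
This is exponentially small for a sufficiently small $\kappa=\kappa(\sigma)>0$. By Markov's and Fano's inequalities, $H(x|y)\le1$ for all but an $o(1)$ fraction of $F$.

**Short messages fail.** Each oracle call can be answered with at most one evaluation of $F$. Add one evaluation at the first $k$ coordinates of the decoder's output. A successful decoder then evaluates $F$ at $u$.

Obtain $F'$ from $F$ by independently resampling its value at $u$. For any fixed message, the runs with $F$ and $F'$ agree until the first evaluation at $u$. Let $\mathcal S$ contain every point evaluated in a run with $F'$, over all messages of at most $cN$ nats. Success with such a message implies $u\in\mathcal S$, and
$$|\mathcal S|\le2e^{cN}(e^{cN}+1).$$

The variables $u$, $F(u)$, $F'$ and $n$ are independent. The set $\mathcal S$ is a function of $y$, $F'$ and independent randomness, so it is conditionally independent of $u$ given $y_{1:k}$. Put $H_\sigma=H(u_1|y_1)>0$. Then
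$$\Pr[u\in\mathcal S]\le\Pr\big[p(u|y_{1:k})>e^{-kH_\sigma/2}\big]+4e^{2cN-kH_\sigma/2}.$$
The first term vanishes by the law of large numbers. The second vanishes for $c=\kappa H_\sigma/8$.

The event $u\in\mathcal S$ does not involve the encoder. By Markov's inequality, its conditional probability given $F$ is $o(1)$ for all but an $o(1)$ fraction of $F$. Some $F$ therefore has both required properties. ∎
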